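\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\RR}{\mathbb R}
\newcommand{\one}{\mathbf 1}

\title{A Roughness Lower Bound for Event Regions in Conditionally Independent Linear Spatio-temporal Point Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Solar ramping events affect whole regions. Zhang, Xu, Sun, Qiu and Xie model them by a categorical point process with a linear link, and their likelihood treats locations as conditionally independent given the past. We ask which regions this model can generate when the number of states is fixed but the coefficients, the memory depth and the number of auxiliary sensors are unrestricted. We prove that, on a large enough planar grid, the probability that two sensors disagree cannot be proportional to their distance, even within a prescribed constant factor. In particular, the exponential correlation is attainable on a line but not in the plane. If the disagreement probability is translation invariant and vanishes along no line, its H\"older exponent is at most a non-explicit constant smaller than one, which depends only on the number of states. Conversely, every exponent below $2/3$ is attained by limits of binary models with memory one and nonnegative interactions.
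\end{abstract}

\noindent\textbf{Keywords:} spatio-temporal point process, ramping events, indicator variogram, coalescing random walks, lower bound.

\section{Introduction}

When a cloud passes over a city, neighboring photovoltaic units lose power together. The risk to the grid depends on the extent of the affected region, and hence on the joint law of the events at many locations. A statistical model of ramping events should therefore be able to produce realistic regions.

Zhang et al.\ \cite{Z} address this task with the categorical point process of Juditsky et al.\ \cite{J20}. The probability of each state at a location is a birthrate plus one interaction term for each location and lag. No decay or sign condition is placed on the interactions. For likelihood estimation, locations are assumed conditionally independent given the past. The error bounds in \cite{Z} presuppose that the model is correctly specified, and the range of spatial laws for which this is possible is not examined.

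One might expect any spatial law to be approximable after (i) adding sensors, (ii) lengthening the memory, or (iii) using a few more categories. Added sensors act as hidden units, and with a logistic link hidden units do give universal approximation. Parameter counting cannot settle the linear case, because the number of parameters is unlimited.

This paper makes two contributions, both under conditional independence and for a fixed number of states. First, we prove a lower bound. For regions with smooth, randomly placed and randomly oriented boundaries, sensors at a small distance $|h|$ disagree with probability of order $|h|$. We show that the model cannot reproduce this behavior in the plane. For translation-invariant disagreement probabilities that vanish along no line, it cannot even achieve $O(|h|^\alpha)$ for $\alpha$ close to one. Second, we construct such disagreement probabilities, as limits of binary models, for every $\alpha<2/3$. The optimal exponent thus lies in $[2/3,1)$. We do not determine its value.

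Section \ref{sec:model} defines the model and represents it as a copying network. Section \ref{sec:theory} states the results, Section \ref{sec:construction} gives the construction, and Section \ref{sec:conclusion} concludes. The other proofs are in Appendix \ref{app}.

\subsection{Motivation with a four-sensor example}

Put sensors $1,2,3,4$ in cyclic order at the corners of a square. On each day, a cloud covers exactly $\{1,2\}$ with probability $\mu\in(0,1/2]$, exactly $\{2,3\}$ with probability $\mu$, and no sensor otherwise. Let $\Delta_{ij}$ be the probability that sensors $i$ and $j$ disagree. It equals $\mu$ on the sides and $2\mu$ on the diagonals.

In a binary, conditionally independent model with nonnegative interactions, any four events satisfy Ptolemy's inequality
\begin{equation}\label{eq:ptolemy}
\Delta_{13}\Delta_{24}\le \Delta_{12}\Delta_{34}+\Delta_{14}\Delta_{23},
\end{equation}
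whatever other sensors are present (Appendix \ref{app:rep}). The example would require $4\mu^2\le2\mu^2$. So fronts arriving from two directions already cause difficulty.

This observation is far from sufficient for our purpose. Euclidean distance satisfies \eqref{eq:ptolemy}, so the inequality does not exclude isotropic fronts. Its proof also does not cover inhibition or several categories. The main theorem needs a different argument.

\subsection{Related work}

Existing theory for this model and its relatives is mainly about estimation. Confidence bounds were obtained in \cite{J20,Z} and extended to general monotone links in \cite{J23}. Lag selection for mixture transition models is studied in \cite{OT}, and inference for voter models in \cite{VZ}. The representation of a linear categorical model as a mixture is known \cite{R,T}, and tracing values backward by coalescing walks is the classical voter model duality \cite{HL}.

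A second line of work asks which laws a given mechanism can represent. The covariances of arbitrary binary fields are studied in \cite{LR}. Fields obtained by coloring a random partition are studied in \cite{ST}, and thresholded Gaussian vectors are examined from that viewpoint in \cite{FS}. Our obstruction is different from these. It excludes the independently colored Poisson line mosaic of Switzer \cite{S}, which is itself a colored random partition. We know of no earlier roughness bound for the linear model that allows arbitrary hidden sensors.

Several ideas come from metric geometry. The averaging behind \eqref{eq:ptolemy} was used by Foertsch, Lytchak and Schroeder \cite{FLS} to add midpoints to Ptolemy spaces. Differentiating a metric and then using that its cuts are nearly monotone along lines follows Cheeger and Kleiner \cite{CK} and Lee and Raghavendra \cite{LRa}. Our construction uses Arratia's coalescing Brownian motions \cite{A,FINR}. Its exponent arises from cutting a cell into $m^3$ pieces of size $1/m$, as does the exponent $2/3$ in the work of Wenger and Young \cite{WY} on the Heisenberg group.

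\section{Model and Representation}\label{sec:model}

There are $K$ locations and a memory depth $d$. The state of location $k$ on day $t$ is $\omega_{tk}\in\{0,\dots,M\}$, where $0$ means no event. The model of \cite{J20,Z} is
\begin{equation}\label{eq:model}
\PP[\omega_{tk}=p\mid\text{past}]=\beta_k(p)+\sum_{s=1}^d\sum_{\ell=1}^K\beta^s_{k\ell}(p,\omega_{(t-s)\ell}),\qquad 1\le p\le M.
\end{equation}
Its parameter set consists of all $\beta$ for which these numbers are nonnegative and sum to at most one, for every history. By a \emph{model} we mean such a process, started from a fixed history, in which $\omega_{t1},\dots,\omega_{tK}$ are conditionally independent given the past. When $M=1$, the interactions are \emph{nonnegative} if $\beta^s_{k\ell}(1,1)\ge\beta^s_{k\ell}(1,0)$ throughout.

An \emph{indicator} is a variable $\one\{\omega_{tk}\in A\}$ with $A\subseteq\{0,\dots,M\}$. For indicators $X,Y$, write
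\[
\Delta(X,Y)=\PP(X\ne Y).
\]
This is a pseudometric, known in geostatistics as the indicator variogram.

A function $g$ on $U\times U$ is \emph{$M$-attainable} if, for every finite $F\subseteq U$ and every $\epsilon>0$, some model with states $\{0,\dots,M\}$ has indicators $(X_u)_{u\in F}$ such that
\[
|\Delta(X_u,X_v)-g(u,v)|\le\epsilon\qquad(u,v\in F).
\]
Here $K$, $d$ and $\beta$ may depend on $F$ and $\epsilon$, and the indicators may belong to different days. A function $\gamma$ on $\RR^2$ is $M$-attainable if $\gamma(u-v)$ is. Such a $\gamma$ is even and subadditive, and $\gamma(0)=0$.

Attainability is preserved by pointwise limits. In particular, it covers the stationary regime of any model whose state probabilities are all positive, as they are in the likelihood theorem of \cite{Z}.

\subsection{Copying networks}

A \emph{copying network} is a finite sequence of nodes $Z_0,\dots,Z_J$ with values in $\{0,\dots,M\}$, where $Z_0=0$ and
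\[
Z_i=\phi_i(Z_{\pi_i}),\qquad 1\le i\le J.
\]
The \emph{choices} $\xi_i=(\pi_i,\phi_i)$ are independent over $i$. Each consists of a random parent $\pi_i<i$ and a random map $\phi_i$ of the state space to itself. Every node has $Q=2^{M+1}$ indicators.

\begin{lemma}[Representation]\label{lem:rep}
\leavevmode
\begin{enumerate}
\item[(a)] On a finite time horizon, every model has the law of a copying network.
\item[(b)] Every copying network is the same-day law of some of the locations in a model with $d=1$, on all sufficiently late days. If $M=1$ and each $\phi_i$ is always the identity or a constant, the interactions can be taken nonnegative.
\item[(c)] Given $\epsilon>0$, nodes can be inserted into a network, without changing the joint law of the original nodes, so that every indicator of a node other than $Z_0$ is within $\Delta$-distance $\epsilon$ of an indicator of an earlier node.
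\end{enumerate}
\end{lemma}

\section{Theory}\label{sec:theory}

We write $|\cdot|$ for the Euclidean norm. The first result requires no spatial homogeneity.

\begin{theorem}[Excluding linear disagreement on a grid]\label{thm:grid}
For every $M\ge1$ and $L\ge1$ there is $n=n(M,L)$ such that no $M$-attainable function $g$ on $\{0,\dots,n\}^2$ satisfies, for any $\delta>0$,
\[
\delta|u-v|\le g(u,v)\le L\delta|u-v|\qquad\text{for all }u,v.
\]
\end{theorem}

\begin{corollary}[Bounding the approximation error]\label{cor:gap}
Let $Y$ be a binary random field on a square, with $c_1|u-v|\le\PP(Y_u\ne Y_v)\le c_2|u-v|$ for some $c_1,c_2>0$. For every $M$ there are a finite grid $F$ and $\epsilon>0$ such that any indicators $(X_u)_{u\in F}$ of any model with $M+1$ states satisfy
\[
\max_{u,v\in F}|\Delta(X_u,X_v)-\PP(Y_u\ne Y_v)|\ge\epsilon.
\]
In particular, their law is at total variation distance at least $\epsilon$ from that of $(Y_u)_{u\in F}$.
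\end{corollary}

The corollary applies to a union of equal discs with homogeneous Poisson centers. It also applies to every stationary binary field with correlation $e^{-|h|}$, such as Switzer's mosaic. The error $\epsilon$ does not depend on $K$, $d$ or $\beta$, so no amount of data and no fitting method removes it.

Under translation invariance, the obstruction improves to a power of the distance.

\begin{theorem}[Bounding the H\"older exponent]\label{thm:exponent}
For every $M\ge1$ there is $\alpha_M<1$ with the following property. If $\gamma$ on $\RR^2$ is $M$-attainable and $\gamma(h)\le C|h|^\alpha$ for some $C<\infty$ and $\alpha>\alpha_M$, then $\gamma$ vanishes on a line through the origin.
\end{theorem}

Translation invariance is assumed only for the disagreement probabilities. The coefficients remain arbitrary. The two coordinates may also be position along a transect and time. The conclusion then says that the pattern is spatially constant, or is carried rigidly at one deterministic velocity.

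\begin{theorem}[Attaining every exponent below $2/3$]\label{thm:construction}
For every $\alpha\in(0,2/3)$ and $\mu\in(0,1)$ there are $C<\infty$ and a $1$-attainable $\gamma$ on $\RR^2$ such that
\[
0<\gamma(h)\le C|h|^\alpha\quad(h\ne0),\qquad \lim_{|h|\to\infty}\gamma(h)=2\mu(1-\mu).
\]
The approximating models have $d=1$ and nonnegative interactions. Their indicators are same-day events of probability $\mu$.
\end{theorem}

\begin{remark}[Boundary Dimension]
Let $e_1,e_2$ be the coordinate vectors. On a grid of spacing $1/n$, the expected number of disagreeing neighbor pairs per unit area is $N_n=n^2\{\gamma(e_1/n)+\gamma(e_2/n)\}$. Thus $\limsup_n\log N_n/\log n$ is a mean box dimension of the event boundary. Among continuous $M$-attainable $\gamma$ that vanish on no line, its infimum lies in $(1,4/3]$.

The upper bound follows from Theorem \ref{thm:construction}. For the lower bound, suppose the dimension is below $2-\alpha$, with $\alpha>0$. Then $\gamma(2^{-j}e_i)=O(2^{-j\alpha})$. Binary expansion, subadditivity and continuity give $\gamma(h)=O(|h|^\alpha)$, so $\alpha\le\alpha_M$.

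Lovejoy \cite{L} measured a perimeter dimension near $1.35$ for cloud and rain areas. Our lower bound excludes smooth idealizations of clouds, but it does not exclude that degree of roughness.
\end{remark}

\begin{remark}[Role of the Assumptions]\label{rem:assumptions}
Each structural assumption in Theorem \ref{thm:grid} is needed.
\begin{itemize}
\item \emph{Two dimensions.} For $x_1<x_2<\cdots$ on a line, let node $i$ copy node $i-1$ with probability $e^{-(x_i-x_{i-1})}$ and toss a fresh coin otherwise. This gives the exponential correlation.
\item \emph{A fixed number of states.} If $M$ may grow with $n$, a single node can store the whole picture.
\item \emph{Conditional independence.} Without it, independent days with any common spatial law satisfy \eqref{eq:model}. The least-squares guarantee in \cite{J20,Z} does not use this assumption.
\item \emph{The linear link.} A steep logistic link approximates threshold gates. With hidden sensors it therefore approximates any Boolean circuit fed by coins; see also \cite{N}.
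\end{itemize}
\end{remark}

The idea behind Theorem \ref{thm:grid} is as follows. At a small scale, linear disagreement forces event boundaries to be nearly straight. The value at a point can then be reconstructed, with small error, from any one of many distant families of sensors. In a copying network, however, we can resample that point while leaving one such family unchanged. These two properties are incompatible.

\section{Construction study}\label{sec:construction}

This section proves Theorem \ref{thm:construction}. Call $\gamma$ \emph{admissible} if it is attained using nodes of mean $\mu$ in binary networks whose maps are identities or constants. By Lemma \ref{lem:rep}(b), it suffices to construct an admissible $\gamma$. Admissibility is preserved by pointwise limits and by invertible linear changes of coordinates.

\subsection{One smoothing layer}

From a point $u=(x,y)$, start a particle whose second coordinate increases at unit speed and whose first coordinate is a standard Brownian motion. It dies at rate one. Two particles are independent until their paths meet in the plane, after which they move and die together. Let $\zeta_u$ be the place of death, and define
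\[
(\mathcal T\gamma)(u-v)=\EE\,\gamma(\zeta_u-\zeta_v).
\]
Writing $|\cdot|_1$ for the $\ell_1$ norm, we have $\EE|\zeta_u-u|_1\le2$.

\begin{lemma}\label{lem:layer}
Let $\gamma$ be admissible and continuous away from $0$, and put $\epsilon=\sup_{[-1,1]^2}\gamma$. Then $\mathcal T\gamma$ is admissible and continuous, and
\[
\|\mathcal T\gamma-\gamma\|_\infty\le6\epsilon,\qquad
(\mathcal T\gamma)(x,y)\le\epsilon\big(6|x|+11\sqrt{|y|}\big)\quad(|y|\le1).
\]
If $\gamma$ has a limit at infinity, then $\mathcal T\gamma$ has the same limit.
\end{lemma}

\begin{proof}
Take a large finite box in the lattice $\{(i\kappa,j\kappa^2):i+j\text{ even}\}$, and a network approximating $\gamma$ on this box within $\kappa$. Add one new node for each lattice point. The node $(i,j)$ copies each of the new nodes $(i\pm1,j+1)$ with probability $(1-\kappa^2)/2$. With probability $\kappa^2$ it copies the given field at its own position. Nodes on the boundary of the box always do the latter. The new nodes have mean $\mu$.

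The disagreement probability of two new nodes is the expected disagreement probability of the given field at the endpoints of two killed coalescing simple random walks. Let the box grow, and then let $\kappa\to0$. The endpoints and the indicator that they coincide converge jointly in law to those of the particles. This follows from Donsker's theorem and the fact that Brownian motion crosses zero immediately upon reaching it. Since $\gamma$ is bounded and continuous away from $0$, the limit is $\mathcal T\gamma$. So $\mathcal T\gamma$ is admissible, and in particular even and subadditive.

Subadditivity of $\gamma$ gives
\begin{equation}\label{eq:growth}
\gamma(h)\le\epsilon\big(\one\{h\ne0\}+|h|_1\big).
\end{equation}
It follows that $|\mathcal T\gamma-\gamma|\le2\EE\gamma(\zeta_0)\le6\epsilon$.

Consider particles started at $(0,0)$ and $(x,0)$. Their gap $G$ is a Brownian motion of variance rate two, absorbed at zero. Let $T$ be the first of their two death clocks, which is exponential with rate two. They fail to coalesce with probability
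\[
\PP(G_T\ne0)=1-e^{-\sqrt2|x|}\le\sqrt2|x|,
\]
and $\EE|G_T|=|x|$. The survivor then moves an expected $\ell_1$ distance of at most $2$. By \eqref{eq:growth}, $(\mathcal T\gamma)(x,0)\le(1+3\sqrt2)\epsilon|x|\le6\epsilon|x|$.

Now start particles at $(0,0)$ and $(0,y)$, with $0<y\le1$. The lower one dies before height $y$ with probability at most $y$, and this case contributes at most $5\epsilon y$ by \eqref{eq:growth}. Otherwise the gap at height $y$ is $N(0,y)$, and the preceding bound gives at most $6\epsilon\sqrt y$. So $(\mathcal T\gamma)(0,y)\le11\epsilon\sqrt y$.

Subadditivity yields the stated bound and continuity. The assertion about infinity follows by bounded convergence, since the displacements $\zeta_u-u$ have a common law.
\end{proof}

\subsection{Alternating the direction}

One layer gives exponent $1$ horizontally and $1/2$ vertically. We balance the two by exchanging the axes from one scale to the next.

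\begin{proof}[Proof for Theorem \ref{thm:construction}]
Fix $m\ge34$. Start with independent events, so that $\gamma_0(h)=2\mu(1-\mu)\one\{h\ne0\}$, and let $P_0=[-1,1]^2$.

Given $\gamma_j$ and a rectangle $P_j$, rescale the axes so that $P_j$ becomes $[-1,1]^2$. If $j$ is odd, also exchange them. In these coordinates define
\[
\gamma_{j+1}=\mathcal T\gamma_j,\qquad P_{j+1}=[-m^{-1},m^{-1}]\times[-m^{-2},m^{-2}].
\]
Lemma \ref{lem:layer} gives $\sup_{P_j}\gamma_j\le(17/m)^j$ by induction. It also shows that $\gamma_j$ converges uniformly to an admissible $\gamma$, with $\|\gamma-\gamma_j\|_\infty\le12(17/m)^j$.

In the original coordinates, $P_{2j}=[-m^{-3j},m^{-3j}]^2$. On this square $\gamma\le13(17/m)^{2j}$. Therefore
\[
\gamma(h)\le C_m|h|^{\alpha(m)},\qquad \alpha(m)=\frac{2\log(m/17)}{3\log m}.
\]
Since $\alpha(m)\to2/3$ and $\gamma\le1$, a large $m$ gives the required exponent.

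Uniform convergence preserves the limit $2\mu(1-\mu)$ at infinity. Finally, if $\gamma(h)=0$ for some $h\ne0$, subadditivity would give $\gamma(kh)=0$ for all integers $k$, contradicting that limit.
\end{proof}

\section{Conclusion and future works}\label{sec:conclusion}

With conditionally independent locations and a fixed number of states, the linear spatio-temporal point process cannot approximate planar fields whose disagreement probability is comparable to distance. Extra sensors and longer memory do not remove this restriction. Of the extensions proposed in \cite{Z}, a bounded increase in the number of categories does not remove it either, whereas a nonlinear link combined with hidden sensors does. These results concern the joint law of events. They make no claim about forecast accuracy at a single location.

Three questions remain. The first is whether $2/3$ is optimal for translation-invariant disagreement; our $\alpha_M$ comes from a compactness argument and is not explicit. The second is whether $\alpha_M$ can be chosen independently of $M$. The third is whether a power-law gap holds without translation invariance.

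\appendix
\section{Proof}\label{app}

We use the following two published results.

\medskip
\noindent\textit{Finner's inequality} \cite{F}. Suppose that each of the events $E_1,\dots,E_m$ is determined by a specified subset of a family of independent variables, and that each variable lies in at most $Q$ of these subsets. Then $\PP(\bigcap_iE_i)\le\prod_i\PP(E_i)^{1/Q}$.

\medskip
\noindent\textit{Kirchheim's theorem} \cite{Ki}. Let $g$ be a metric on $[0,1]^2$ with $g(u,v)\le L|u-v|$. At almost every $x$ there is a seminorm $\|\cdot\|_x$ such that $g(u,v)=\|u-v\|_x+o(|u-x|+|v-x|)$ as $u,v\to x$.

\subsection{Representation and the four-sensor inequality}\label{app:rep}

\begin{proof}[Proof for Lemma \ref{lem:rep}]
(a) Fix a location, and index its possible parents by $i=(s,\ell)$. For every $p\in\{0,\dots,M\}$, the conditional probability of $p$ given a history $x$ has the form
\[
c(p)+\sum_i g_i(p,x_i).
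\]
After moving constants into $c(p)$, we may assume $\min_qg_i(p,q)=0$. Minimizing over $x$ gives $c(p)\ge0$. The probabilities sum to one for all $x$, so $\lambda_i=\sum_pg_i(p,q)$ does not depend on $q$, and $\sum_pc(p)+\sum_i\lambda_i=1$.

The location therefore takes the constant value $p$ with probability $c(p)$. With probability $\lambda_i$ it applies to parent $i$ a random map satisfying $\PP(\phi(q)=p)=g_i(p,q)/\lambda_i$. Conditional independence allows all these choices to be independent. Constants, including the initial history, are functions of $Z_0$.

(b) Use locations $(i,j)$ with $0\le j\le i\le J$. Location $(0,0)$ is always $0$. For $j<i$, location $(i,j)$ copies the previous day's value of $(i-1,j)$. Location $(i,i)$ draws a fresh copy of $\xi_i$ each day and applies $\phi_i$ to the previous day's value of $(i-1,\pi_i)$. These rules have the form \eqref{eq:model}. By induction, row $i$ has the law of $(Z_0,\dots,Z_i)$ from day $i+1$ onward. Identity and constant maps give nonnegative interactions.

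(c) For each node $i\ge1$, fix a value $(\pi,\phi)$ that $\xi_i$ takes with probability $\lambda>0$. Replace the node by a chain $U_0,\dots,U_N$, with $U_0=\phi(Z_\pi)$ and $Z_i=U_N$. Each $U_k$ with $k\ge1$ copies $U_{k-1}$ with probability $\lambda^{1/N}$. Otherwise it makes a fresh choice from the law of $\xi_i$ conditioned on $\xi_i\ne(\pi,\phi)$. The effective choice of $U_N$ has the law of $\xi_i$. Every indicator of $U_0$ equals an indicator of $Z_\pi$, and $\PP(U_k\ne U_{k-1})\le1-\lambda^{1/N}\le\epsilon$ for large $N$.
\end{proof}

\begin{proof}[Proof for inequality \eqref{eq:ptolemy}]
With nonnegative binary interactions, every node copies an earlier node or one of the constants $0,1$. Regard these constants as the two earliest nodes, and induct on the sum of the indices of the four nodes.

If two of the nodes coincide, either the left side vanishes or equality holds. Otherwise the latest of the four is not one of the constants. Its disagreement probabilities with the other three are averages of those of its parents, with the same weights. Both sides of \eqref{eq:ptolemy} are linear in these three quantities, so the induction hypothesis applies.
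\end{proof}

\subsection{Excluding a normed plane}

\begin{proposition}\label{prop:core}
For every $M$ and every norm $\|\cdot\|$ on $\RR^2$ there are $R_0,\eta>0$ such that no copying network with $M+1$ states has indicators $X_v$, $|v|\le R_0$, that satisfy, for some $\delta>0$,
\begin{equation}\label{eq:near}
\big|\delta^{-1}\Delta(X_v,X_w)-\|v-w\|\big|\le\eta\qquad\text{for all }v,w.
\end{equation}
The same indicator may represent many points.
\end{proposition}

\begin{proof}
By John's ellipse theorem, a linear change of coordinates gives $|h|\le\|h\|\le2|h|$. Recall that $Q=2^{M+1}$. Let $r$ be large in terms of $M$, and set
\[
R=4^{Q+2}r,\qquad R_0=R^2+1,\qquad \eta=r^{-3},\qquad \theta=\frac1{32(Q+1)}.
\]
The letter $C$ denotes constants that depend only on $M$.

Suppose that \eqref{eq:near} holds, and write $D=\Delta/\delta$. For $v$ on the segment $[x,y]$, call the event $\{X_x=X_y\ne X_v\}$ a \emph{defect} of $(x,v,y)$. Its probability is
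\begin{equation}\label{eq:defect}
\tfrac12\{\Delta(X_x,X_v)+\Delta(X_v,X_y)-\Delta(X_x,X_y)\}\le2\eta\delta.
\end{equation}

\medskip
\noindent\textit{Step 1: Choosing a level of the network.}
Apply Lemma \ref{lem:rep}(c) with $\epsilon=\delta$. Let $s_v(j)$ be the $D$-distance from $X_v$ to the set of indicators of $Z_0,\dots,Z_j$, and let $\sigma_j=\max_{|v|\le R^2}s_v(j)$. Then $\sigma_J=0$ and $\sigma_j\le\sigma_{j+1}+1$. Also $\sigma_0\ge1$, since three indicators at mutual distance at least $3$ cannot all be within $1$ of the two constants.

Fix the largest $j$ with $\sigma_j\ge1$, so that $\sigma_j<2$. Let $u$ attain the maximum. Call $Z_0,\dots,Z_j$ and their indicators \emph{old}, and call the remaining nodes \emph{new}. Then
\begin{equation}\label{eq:farold}
D(X_u,b)\ge1\qquad\text{for every old indicator }b.
\end{equation}

Choose an orthonormal basis $e_1,e_2$ with $u=-|u|e_2$, and put
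\[
\Pi=\{u+ae_1+be_2:|a|\le R,\ 0\le b\le R\}.
\]
Every point of $\Pi$ has norm at most $\sqrt{R^2+R^4}\le R^2+1/2$. It is thus within $1/2$ of the disc used to define $\sigma_j$. By \eqref{eq:near}, each $v\in\Pi$ has an old indicator $b_v$ with $D(X_v,b_v)\le4$. Consequently
\begin{equation}\label{eq:anchors}
|v-w|-9\le D(b_v,b_w)\le2|v-w|+9\qquad(v,w\in\Pi).
\end{equation}

Reveal the new choices $\xi_J,\dots,\xi_{j+1}$ in this order, and let $\mathcal G_t$ be generated by the first $t$ of them. Start a \emph{walker} at each $X_v$. When $\xi_i$ is revealed, a walker at $\one\{Z_i\in A\}$ moves to $\one\{Z_{\pi_i}\in\phi_i^{-1}(A)\}$. This move preserves its value, and every walker ends at an old indicator. Walkers that visit a common node end at a common node, although possibly at different indicators of it.

After $t$ steps all walkers are at nodes whose values are independent of $\mathcal G_t$. Hence, for $v\in\Pi$, the $D$-distance from $v$'s walker to $b_v$ equals
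\[
H_v(t)=\delta^{-1}\PP(X_v\ne b_v\mid\mathcal G_t).
\]
This is a nonnegative martingale with $H_v(0)\le4$.

\medskip
\noindent\textit{Step 2: Walkers rarely travel far.}
Suppose that the segment $v+[-r,r]e_1$ lies in $\Pi$. Let $F_v=\{\max_tH_v(t)\ge r\}$. We claim that
\begin{equation}\label{eq:local}
r\delta\,\PP(F_v)\le\PP(F_v,\ X_v\ne b_v)\le C\delta r^{-2}.
\end{equation}
Let $\tau$ be the first step at which $H_v\ge r$, with $\tau=\infty$ if there is none. Conditioning on $\mathcal G_\tau$ gives the first inequality.

For the second, put $\ell=r/(100Q)$ and $x_i=v+i\ell e_1$ for $1\le|i|\le4Q$. Say that $x_i$ has \emph{escaped} once $H_{x_i}$ has reached $\ell/4$. By the maximal inequality, it ever escapes with probability at most $16/\ell$.

This event is determined by the choices at those nodes that have an indicator in the open $D$-ball of radius $\ell/4$ around $b_{x_i}$. By \eqref{eq:anchors} these balls are disjoint. A node has only $Q$ indicators, so its choice is used by at most $Q$ of the escape events. Let $\tau'$ be the first step by which at least $3Q$ of the $x_i$ have escaped. Finner's inequality and a union bound give
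\[
\PP(\tau'<\infty)\le2^{8Q}(16/\ell)^3\le Cr^{-3}.
\]
On $\{\tau'<\tau\}$ we have $H_v(\tau')<r$. Therefore
\begin{equation}\label{eq:caseone}
\PP(\tau'<\tau,\ X_v\ne b_v)\le r\delta\,\PP(\tau'<\infty)\le C\delta r^{-2}.
\end{equation}

Now consider $\{\tau\le\tau',\ \tau<\infty\}$. Fewer than $3Q$ of the $x_i$ have escaped before step $\tau$. At that step only one node is processed, and it holds at most $Q$ of the walkers that have not escaped. So fewer than $4Q$ have escaped by step $\tau$, and for some $i$ neither $x_i$ nor $x_{-i}$ has escaped.

If $X_v\ne b_v$, then either $(x_{-i},v,x_i)$ has a defect or one of $X_{x_{\pm i}}$ differs from $b_v$. Thus, for this $i$,
\begin{align*}
\delta^{-1}\PP\big(\text{defect of }(x_{-i},v,x_i)\mid\mathcal G_\tau\big)
&\ge H_v(\tau)-\sum_{x\in\{x_i,x_{-i}\}}\{H_x(\tau)+D(b_x,b_v)\}\\
&\ge H_v(\tau)-2(\ell/4+8Q\ell+9)\\
&\ge H_v(\tau)/2.
\end{align*}
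Sum over the $4Q$ possible values of $i$, take expectations, and use \eqref{eq:defect}. This gives
\[
\PP(\tau\le\tau',\ \tau<\infty,\ X_v\ne b_v)\le16Q\eta\delta.
\]
Together with \eqref{eq:caseone}, this proves \eqref{eq:local}.

\medskip
\noindent\textit{Step 3: Reconstructing $X_u$ from distant sensors.}
For $0\le k\le Q$, let $\lambda=2\cdot4^kr$ and $N=\lceil3\lambda/\theta\rceil$. Take $h_0,\dots,h_{2N}$ equally spaced along the two segments joining
\[
h_0=\lambda e_1,\qquad h_N=\lambda e_2,\qquad h_{2N}=-\lambda e_1.
\]
Then $\|h_{i+1}-h_i\|\le\theta$ and $N\le Cr$. The family $W_k$ consists of the points $v_i=u+h_i$ and $w_i=u+2h_i$. Step 2 applies to all of them. Points in different families are at Euclidean distance at least $2\sqrt2\,r$, so by \eqref{eq:anchors}
\begin{equation}\label{eq:separated}
D(b_v,b_w)\ge2r\qquad(v\in W_k,\ w\in W_{k'},\ k\ne k').
\end{equation}

Estimate $X_u$ from the values on $W_k$ by the first applicable rule below.
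\begin{enumerate}
\item If $X_{v_0}=X_{v_{2N}}$, output this value.
\item If $X_{v_i}\ne X_{w_i}$ for some $i$, output $X_{v_i}$ for the first such $i$.
\item Output $0$.
\end{enumerate}
Let $E$ be the event that $(v_0,u,v_{2N})$ or some $(u,v_i,w_i)$ has a defect. By \eqref{eq:defect}, $\PP(E)\le Cr\eta\delta$. Outside $E$, rules 1 and 2 give the correct value.

To bound the probability of rule 3, define
\[
S=\sum_{i=0}^{2N-1}(X_{v_i}-X_{v_{i+1}})(X_{w_i}-X_{w_{i+1}}).
\]
Whenever rule 3 is used, $S\ge1$. Outside $E$, no summand is negative. Indeed, a negative summand requires $X_{v_i}\ne X_{w_i}$ and $X_{v_{i+1}}\ne X_{w_{i+1}}$. Without defects this forces $X_{v_i}=X_u=X_{v_{i+1}}$, which makes the summand zero. Since always $S\ge-2N$, the error probability is at most $\EE S+(2N+1)\PP(E)$.

For indicators $a,b,c,e$ we have
\[
2\EE(a-b)(c-e)=\Delta(a,e)+\Delta(b,c)-\Delta(a,c)-\Delta(b,e).
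\]
By \eqref{eq:near}, the expectation of the $i$th summand is therefore at most
\[
\frac\delta2\big(\|2h_{i+1}-h_i\|+\|2h_i-h_{i+1}\|-\|h_i\|-\|h_{i+1}\|\big)+2\eta\delta.
\]
On either segment, extend the progression $h_i$ linearly by one step at each end, and write $q_i=\|h_{i+1}\|-\|h_i\|$. The bracket equals $q_{i+1}-q_{i-1}$, and $|q_i|\le\theta$. Its sum over the segment telescopes to at most $4\theta$. Thus $\EE S\le\delta(4\theta+4N\eta)$, and
\begin{equation}\label{eq:decode}
\PP(\text{the estimate from }W_k\text{ differs from }X_u)\le\delta(4\theta+C/r).
\end{equation}

\medskip
\noindent\textit{Step 4: Resampling one path.}
Let $\Gamma$ be the set of new nodes visited by $u$'s walker. Let $a$ be the old indicator at which it ends, and let $z$ be the node of $a$. Redraw the choices at the nodes of $\Gamma$ independently, and keep all other choices. Primes denote quantities computed from the resulting choices.

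The event that the walker follows a given path with given choices constrains only the choices on that path. Conditionally on this event, the resampled collection of choices therefore has the original product law. So the resampled network, including its unchanged old nodes, has the original law and is independent of the identity of $a$. Since $X_u$ is the value of $a$, inequality \eqref{eq:farold} gives
\begin{equation}\label{eq:change}
\PP(X_u\ne X'_u)=\sum_{b\text{ old}}\PP(\text{the walker ends at }b)\,\Delta(b,X_u)\ge\delta.
\end{equation}

Let $v$ belong to one of the families. Then
\[
\PP(F_v,\ X_v\ne X'_v)\le\PP(F_v,\ X_v\ne b_v)+\PP(F'_v,\ X'_v\ne b_v)+\PP(F_v\setminus F'_v,\ X'_v\ne b_v).
\]
For the last term, condition on all choices at new nodes, both original and redrawn. The old values are independent of these. Outside $F'_v$, the resampled walker ends within $D$-distance $r$ of $b_v$. So the last term is at most $r\delta\,\PP(F_v)$.

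By \eqref{eq:local}, each of the three terms is at most $C\delta r^{-2}$. The families contain at most $Cr$ points in total. Hence, outside an event of probability at most $C\delta/r$, every such point with $X_v\ne X'_v$ has $F_v$ false.

If $X_v\ne X'_v$, the original walker of $v$ must have visited $\Gamma$, and so it ends at the node $z$. If also $F_v$ is false, some indicator of $z$ is at distance less than $r$ from $b_v$. The node $z$ has $Q$ indicators, so by \eqref{eq:separated} this can occur in at most $Q$ of the $Q+1$ families.

Outside the exceptional event, $X$ and $X'$ therefore agree on an entire family $W_k$, and the two estimates from that family coincide. If $X_u\ne X'_u$, one of the estimates is wrong. Combining \eqref{eq:change} with \eqref{eq:decode}, applied to both copies and all families, gives
\[
1\le2(Q+1)(4\theta+C/r)+C/r\le\tfrac14+C/r.
\]
This is false for large $r$.
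\end{proof}

\subsection{The grid theorem}

\begin{proof}[Proof for Theorem \ref{thm:grid}]
Suppose that such a function exists for every $n$, with scale $\delta_n$. By attainability and Lemma \ref{lem:rep}(a), there are networks with indicators $X^n_u$ on the grids such that
\[
\tfrac12\delta_n|u-v|\le\Delta(X^n_u,X^n_v)\le2L\delta_n|u-v|.
\]
For $u,v\in[0,1]^2$, put $g_n(u,v)=\Delta(X^n_{\lfloor nu\rfloor},X^n_{\lfloor nv\rfloor})/(n\delta_n)$. These pseudometrics satisfy
\[
\tfrac12|u-v|-1/n\le g_n(u,v)\le2L(|u-v|+2/n).
\]
By the triangle inequality and a diagonal argument, a subsequence converges uniformly to a metric $g$ with $\frac12|u-v|\le g(u,v)\le2L|u-v|$.

Apply Kirchheim's theorem at an interior point $x$. The lower bound on $g$ makes $\|\cdot\|_x$ a norm. Take $R_0$ and $\eta$ from Proposition \ref{prop:core} for this norm. For small $t>0$,
\[
\big|t^{-1}g(x+tv,x+tw)-\|v-w\|_x\big|\le\eta/2\qquad(|v|,|w|\le R_0).
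\]
Fix such a $t$. For large $n$ in the subsequence, the indicators $X^n_{\lfloor n(x+tv)\rfloor}$ satisfy \eqref{eq:near} with $\delta=tn\delta_n$. This contradicts Proposition \ref{prop:core}.
\end{proof}

\begin{proof}[Proof for Corollary \ref{cor:gap}]
Take $n=n(M,4c_2/c_1)$. Place a copy of $\{0,\dots,n\}^2$ with spacing $t$ in the square, and set $\epsilon=c_1t/2$. If all errors were smaller than $\epsilon$, then in grid coordinates
\[
\tfrac12c_1t|u-v|\le\Delta(X_u,X_v)\le2c_2t|u-v|.
\]
This contradicts Theorem \ref{thm:grid}.
\end{proof}

\subsection{The exponent bound}

\begin{proof}[Proof for Theorem \ref{thm:exponent}]
Let $n=n(M,8)$, put $k=2n$, and define
\[
\alpha_M=\frac{2\log k}{\log(2k^2)}<1.
\]
Suppose that $\alpha>\alpha_M$ and that $\gamma$ vanishes on no line through the origin. Subadditivity and the H\"older bound make $\gamma$ continuous. Its zero set is a closed subgroup of $\RR^2$ that contains no line, so it is discrete. Choose $\rho>0$ such that $\gamma>0$ on $0<|h|\le2\rho$, and define
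\[
\delta_0=\min_{\rho\le|h|\le2\rho}\gamma(h),\qquad B(\delta)=\{h:|h|\le\rho,\ \gamma(h)\le\delta\}.
\]
The sets $B(\delta)$ are compact and symmetric. By subadditivity and the definition of $\delta_0$,
\begin{equation}\label{eq:sum}
B(\delta)+B(\delta')\subseteq B(\delta+\delta')\qquad\text{when }\delta+\delta'<\delta_0.
\end{equation}

Put $A(\delta)=\max\{|\det(b,b')|:b,b'\in B(\delta)\}$. The H\"older bound gives $A(\delta)\ge c\,\delta^{2/\alpha}$ for some $c>0$ and all small $\delta$. If $A(k\delta)>2k^2A(\delta)$ held for all small $\delta$, iteration would give $k^{2/\alpha}\ge2k^2$, contrary to $\alpha>\alpha_M$. So there is $\delta<\delta_0/k$ with
\[
A(k\delta)\le2k^2A(\delta).
\]
Choose $b_1,b_2\in B(\delta)$ with $|\det(b_1,b_2)|=A(\delta)>0$.

Let $(i,j)\ne(0,0)$ be integers with $|i|,|j|\le n$. Write $h=ib_1+jb_2$ and $\gamma(h)=m\delta$. By \eqref{eq:sum}, we have $h\in B(m\delta)$ and $0<m\le|i|+|j|\le k$. Applying \eqref{eq:sum} again shows that $\lfloor k/m\rfloor h$ and $kb_2$ both lie in $B(k\delta)$. Hence
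\[
\frac{k}{2m}\,k|i|\,A(\delta)\le\big|\det(\lfloor k/m\rfloor h,\,kb_2)\big|\le2k^2A(\delta).
\]
Thus $|i|\le4m$, and in the same way $|j|\le4m$. We conclude that
\[
\frac{\delta}{4\sqrt2}\,|(i,j)|\le\gamma(ib_1+jb_2)\le\sqrt2\,\delta\,|(i,j)|.
\]
The restriction of $\gamma(u-v)$ to $\{ib_1+jb_2:0\le i,j\le n\}$ is $M$-attainable. It contradicts Theorem \ref{thm:grid} with $L=8$.
\end{proof}

\end{document}
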